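# On the Undecidability of Reinforcement Learning with Unbounded Transition Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with $\ell$-step transition look-ahead sees the outcome of every sequence of $\ell$ actions before it acts. Planning is known to be polynomial for $\ell\le 1$ and NP-hard for each fixed $\ell\ge2$. We ask how much look-ahead a task needs: given a tabular MDP and a target value, does some depth reach the target? We settle this for every rational discount factor $\gamma$. The problem is decidable if $1/\gamma$ is an integer, and equivalent to the halting problem otherwise. In the second case, no computable function of the input size bounds the required depth. It is also undecidable whether an agent that sees the entire future can exceed a given expected return. These results hold with independent transitions across state-action pairs.

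## 1 INTRODUCTION

Planning is the computational core of reinforcement learning (RL). Given a Markov decision process (MDP), the task is to find the best achievable return and a policy that attains it. For finite discounted MDPs, a linear program solves it (Puterman, 1994).

Forecasts and simulators change the problem, because they reveal transitions before the agent commits to them. Under *transition look-ahead* of depth $\ell$, the agent knows where each sequence of $\ell$ actions would lead. The depth is often a design choice, since one can buy a longer forecast or run a simulator further. A designer therefore needs to know whether any depth meets a performance target, and how large that depth must be. The limiting case is the *clairvoyant* agent, which sees all future transitions. Its value is the perfect-information bound used to benchmark policies in stochastic control (Brown et al., 2010).

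**Related Work and Contribution.** Our main result is a dichotomy. Whether some look-ahead depth reaches a given value is decidable when $\gamma\in\{1/2,1/3,\dots\}$, and undecidable for every other rational $\gamma\in(0,1)$. The size of $\gamma$ plays no role: the undecidable cases include $0.99$, $0.9$ and $2/1001$.

Merlis (2024) studied RL with one-step look-ahead. Our starting point is the work of Pla et al. (2026a), who proved that planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Pla et al. (2026b) extended the hardness to every fixed discount factor and gave a randomized approximation scheme for each fixed depth. Merlis (2026) and Lu et al. (2026) study policies that use predictions in batches. In these planning problems the depth is given, so an optimal policy can be found by solving a finite augmented MDP.

Pla et al. (2026a) draw a parallel between losing and gaining information, since both make planning harder. Partial observability leads all the way to undecidability (Madani et al., 2003). We show that additional information does too. This contrasts with games with $\omega$-regular objectives, where one can decide whether some finite look-ahead wins and bound the amount needed (Hosch and Landweber, 1972; Holtmann et al., 2012; Klein and Zimmermann, 2016).

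A clairvoyant agent resembles a nondeterministic weighted automaton reading a random word. Michaliszyn and Otop (2020) proved uncomputability results for such automata with undiscounted weights. Discounted-sum automata can be determinized when $1/\gamma$ is an integer (Boker and Henzinger, 2014), and our positive result uses that construction. Comparing them is undecidable when several discount factors are allowed (Boker and Hefetz, 2023); see Boker (2026) for the single-factor problems.

Two obstacles separate our question from the comparison of automata. All runs of an automaton read the same word, whereas paths through different states of an MDP see independent randomness. Moreover, we must compare an expectation over all futures with a rational number that the reduction has to output. Overcoming these obstacles is our main technical contribution. For the second, we adapt the moment conditions of dithered quantization (Schuchman, 1964; Gray and Stockham, 1993).

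## 2 PROBLEM FORMULATION

### 2.1 Markov decision processes and evaluation criterion

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r)$ has finite state and action sets, a rational kernel $P$, and rational rewards $r(s,a)\in[0,R_{\max}]$. At each time $t$, nature draws a *table* $\Theta_t:\mathcal S\times\mathcal A\to\mathcal S$. The entries $\Theta_t(s,a)\sim P(\cdot\mid s,a)$ are independent over $(t,s,a)$. The agent starts at $s_0$, moves by $s_{t+1}=\Theta_t(s_t,a_t)$, and earns the return $\sum_{t\ge0}\gamma^tr(s_t,a_t)$.

### 2.2 Finite and infinite look-ahead

**Definition 1 (Look-ahead values).** A policy has look-ahead $\ell$ if it chooses $a_t$ from $\Theta_0,\dots,\Theta_{t+\ell-1}$, possibly using independent randomness. We write $v_\ell$ for the best expected return of such a policy. The *hindsight value* of a state at a given time is the largest return obtainable from there when all tables are known. The *clairvoyant value* $v_\infty$ is the expected hindsight value of $s_0$ at time $0$.

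For finite $\ell$, the current state and the next $\ell$ tables form a finite augmented MDP. Hence $v_\ell$ is a computable rational number, attained by a deterministic policy.

**Remark.** This is the formulation of Pla et al. (2026b). In Pla et al. (2026a), the agent sees only the depth-$\ell$ tree rooted at its current state. The values agree: by induction, every value-iteration iterate of the augmented MDP depends only on that tree.

An agent can play the best sequence of $\ell$ actions visible at time $0$. Therefore

$$v_\ell\le v_{\ell+1}\le v_\infty\le v_\ell+\frac{\gamma^\ell R_{\max}}{1-\gamma}.\tag{1}$$

### 2.3 Decision problem

The Discounted Value Decision Problem $\ell$-DVDP of Pla et al. (2026a) asks whether $v_\ell\ge\theta$. We leave the depth free and fix a rational $\gamma\in(0,1)$.

**Definition 2 ($*$-DVDP).**
*Instance:* an MDP $\mathcal M$, a state $s_0$ and a rational $\theta$.
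*Question:* is there a finite $\ell$ with $v_\ell\ge\theta$?

Trying $\ell=0,1,2,\dots$ in turn shows that the positive instances are recursively enumerable.

## 3 PLANNING WHEN $1/\gamma$ IS AN INTEGER

**Theorem 1 (Decidability).** *If $1/\gamma$ is an integer, then $v_\infty$ is a rational number computable from the instance, and $*$-DVDP is decidable.*

*Proof sketch.* Track how far the best path to each state lags behind the best path overall. After rescaling, these lags are integers, and large lags can be discarded. The hindsight value is thus the return of a finite Markov chain, which gives $v_\infty$. By (1), only the case $\theta=v_\infty$ remains. It asks whether finite look-ahead can match hindsight on every table sequence, which is a safety game with delay. Appendix A gives the proof. ∎

## 4 PLANNING WITH ANY OTHER DISCOUNT FACTOR

We reduce from the Post correspondence problem (PCP), which is many-one equivalent to the halting problem (Post, 1946).

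**Theorem 2 (Undecidability).** *Let $\gamma\in(0,1)$ be rational, with $1/\gamma$ not an integer. From a PCP instance one can compute an MDP, an initial state and a rational $\theta$ such that:*

1. *if the instance has no solution, then $v_\ell<v_\infty=\theta$ for every finite $\ell$;*
2. *if it has a solution, then $v_\infty>\theta$, and hence $v_\ell>\theta$ for all large $\ell$.*

*Consequently, $*$-DVDP is many-one equivalent to the halting problem. The questions "$v_\infty>\theta$?" and "$v_\infty=\theta$?" are also undecidable.*

*Proof sketch.* We first encode a PCP solution as a system of linear equations between discounted sums. Sixteen *lanes* check these equations, and a path in a lane earns reward from the violations it finds. The instance has a solution exactly when some well-formed reward sequence leaves almost nothing to earn in any lane.

The lanes must read coordinated rewards, but their randomness is independent. We add a *monitor*, which earns a small bonus by following a path of randomly opened gates that spells a well-formed sequence. If the actual rewards disagree with an open gate, every lane can pass through that gate for a large reward. As a result, the monitor beats all lanes with positive probability exactly when a solution exists.

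The threshold $\theta$ is the clairvoyant value when the agent may not start in the monitor. It is an expected maximum over infinitely many paths, and we need it to be a computable rational. We choose the reward laws so that the fractional parts of discounted sums are uniform and uncorrelated with low powers of those sums. This property survives each maximum in the construction, and makes the moments of a maximum polynomial in the moments of its arguments. The threshold is then a value of a rational generating function. Appendices B and C give the proof. ∎

**Corollary 3 (Required depth).** *For $\gamma$ as in Theorem 2, no computable function of the input size bounds the least $\ell$ with $v_\ell\ge\theta$ over all positive instances.*

*Proof.* Computing $v_\ell$ at the bound would decide $*$-DVDP. ∎

## 5 CONCLUSION AND FUTURE WORK

Planning with transition look-ahead is polynomial at depth one and NP-hard from depth two. Once the depth is free, it is undecidable unless $1/\gamma$ is an integer.

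Like the fixed-depth hardness results, ours concerns exact thresholds. By (1), a depth logarithmic in $1/\varepsilon$ comes within $\varepsilon$ of $v_\infty$. Theorem 2 shows that no computable accuracy suffices to turn such approximations into an exact answer.

Three questions remain open. The first is the average-reward version of $*$-DVDP. The other two concern non-integer $1/\gamma$: deciding the non-strict comparison $v_\infty\ge\theta$, and deciding whether $v_\ell=v_\infty$ for some finite $\ell$.

## A PROOF OF THEOREM 1

Scale the rewards, and $\theta$ with them, so that they are integers in $[0,R]$. Since $\gamma\le1/2$, the hindsight values $x_t(s)$ lie in $[0,2R]$. Let $\Omega$ be the set of tables of positive probability.

### Step 1: Computing the clairvoyant value

We use the gap construction of Boker and Henzinger (2014). Define $g_t\in\{0,\dots,2R,\infty\}^{\mathcal S}$ by $g_0(s_0)=0$, $g_0(s)=\infty$ for $s\ne s_0$, and

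$$h_t(s')=\max_{(s,a):\,\Theta_t(s,a)=s'}\{r(s,a)-g_t(s)\},\qquad \rho_t=\max_{s'}h_t(s'),\qquad g_{t+1}(s')=\frac{\rho_t-h_t(s')}{\gamma}.$$

An empty maximum is $-\infty$, and entries of $g_{t+1}$ above $2R$ are replaced by $\infty$. Finite entries are integers because $1/\gamma$ is one. Each $g_t$ has a zero entry, so $\rho_t\in[0,R]$.

Let $\Phi_t=\max_s\{x_t(s)-g_t(s)\}$. The Bellman recursion for hindsight values gives

$$\Phi_t=\max_{s'}\{h_t(s')+\gamma x_{t+1}(s')\}=\rho_t+\gamma\Phi_{t+1}.$$

The truncation is harmless here, since an entry above $2R$ cannot beat a zero entry. Hence $x_0(s_0)=\sum_t\gamma^t\rho_t$. The process $(g_t)$ is a finite Markov chain with rational probabilities, and $\rho_t$ is a function of $(g_t,\Theta_t)$. So $v_\infty$ is obtained by solving a rational linear system.

### Step 2: The boundary case

By (1), the answer is yes if $\theta<v_\infty$ and no if $\theta>v_\infty$. Suppose $\theta=v_\infty$.

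Along an action sequence, define integers $d_0=0$ and $d_{t+1}=(d_t+\rho_t-r(s_t,a_t))/\gamma$. Then

$$\gamma^td_t=\sum_{j<t}\gamma^j(\rho_j-r(s_j,a_j)).$$

The sequence is optimal in hindsight exactly when this tends to $0$. In that case, bounding the tail of the series gives $|d_t|\le 2R$ for all $t$. Conversely, this bound implies convergence to $0$. Thus hindsight optimality is recognized by a deterministic safety automaton over $\Omega\times\mathcal A$, with states $(s_t,g_t,d_t)$.

A violation is witnessed by a finite sequence of tables, which has positive probability. So $v_\ell=v_\infty$ exactly when some deterministic policy with look-ahead $\ell$ satisfies the automaton on every sequence in $\Omega^{\mathbb N}$.

We conclude with the following result (Hosch and Landweber, 1972; Holtmann et al., 2012). Given a deterministic parity automaton over pairs of input and output letters, it is decidable whether there are a finite $\ell$ and a strategy, choosing output $t$ from inputs $0,\dots,t+\ell-1$, all of whose plays are accepted. Safety automata are a special case. ∎

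## B DISCOUNTED SUMS IN LANES

Assume from now on that $1/\gamma$ is not an integer. Fix $m\ge7$ such that $\lambda=\gamma^m\le1/1500$. Write $\lambda=p/q$ in lowest terms, so that $p\ge2$.

A *letter* $\sigma$ specifies, for each lane $i\in\{1,\dots,16\}$, a *cut bit* $\kappa_i$ and two rational *digits* $\xi_i^+,\xi_i^-$. The 32 pairs $(i,\pm)$ are called *registers*. A letter acts on vectors $u$ indexed by registers:

$$(T_\sigma u)(i,\pm)=\begin{cases}\xi_i^\pm+\lambda u(i,\pm)&\text{if }\kappa_i=0,\\ \max\{\xi_i^++\lambda u(i,+),\ \xi_i^-+\lambda u(i,-)\}&\text{if }\kappa_i=1.\end{cases}$$

This map is monotone, and $T_\sigma(u+c\mathbf 1)=T_\sigma u+\lambda c\mathbf 1$. For a word $w=\sigma_0\cdots\sigma_{n-1}$, put

$$V_i(w,u)=\max_\pm\,(T_{\sigma_0}\cdots T_{\sigma_{n-1}}u)(i,\pm).$$

For $n\ge1$, split $\{0,\dots,n-1\}$ into *blocks*, starting one at $0$ and one at each position where $\kappa_i=1$. Then

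$$V_i(w,u)=\sum_{\text{blocks }I}\max_\pm\Big\{\sum_{t\in I}\lambda^t\xi^\pm_{i,t}+\mathbb 1\{I\text{ is last}\}\,\lambda^nu(i,\pm)\Big\}.\tag{2}$$

### B.1 Encoding a correspondence problem

The next lemma uses the matrix encoding of Paterson (1970) and digit expansions in a rational base (see Akiyama et al., 2008). Letting paths profit from errors in an encoded computation is a standard idea for weighted automata (Almagor et al., 2022).

**Lemma 1.** *From a PCP instance one can compute an integer $D$ and a regular language $L$ of nonempty words, with all $\xi_i^-=0$ and all $\xi_i^+\in\{-D,\dots,D\}$, such that the instance has a solution if and only if*

$$\max_iV_i(w,0)<\lambda^{|w|}\quad\text{for some }w\in L.$$

*Proof.* The instance is a finite list of pairs $(f_\nu,f'_\nu)$ of words over $\{1,2\}$. A solution is a sequence $\nu_1,\dots,\nu_h$, with $h\ge1$, such that $f_{\nu_1}\cdots f_{\nu_h}=f'_{\nu_1}\cdots f'_{\nu_h}$. Let $[f]$ be the value of $f$ in base 3, which determines $f$. Set

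$$A_\nu=\begin{pmatrix}3^{|f_\nu|}&0&[f_\nu]\\0&3^{|f'_\nu|}&[f'_\nu]\\0&0&1\end{pmatrix},\qquad e=(0,0,1)^\top,\qquad \psi=(1,-1,0).$$

A sequence is a solution exactly when the integer $\psi A_{\nu_h}\cdots A_{\nu_1}e$ is zero. Let $\Lambda\ge2$ be an integer bounding every operator norm $\|A_\nu\|_\infty$.

**The language.** A word of length $n$ in $L$ is generated from the following choices:

- a sequence $\nu_1,\dots,\nu_h$ with $h\ge1$;
- a partition of $\{0,\dots,n-1\}$ into consecutive nonempty intervals $I_0,\dots,I_h$;
- vectors $d_t\in\{-q,\dots,q\}^4$ for $0\le t<n$.

Write $(X_j,\zeta_j)=\sum_{t\in I_j}\lambda^td_t\in\mathbb Q^3\times\mathbb Q$, and define residuals in $\mathbb Q^4$:

$$\begin{aligned}E_0&=(X_0-\zeta_0e,\ 0),\\E_j&=(X_j-A_{\nu_j}X_{j-1},\ 2\Lambda\zeta_j-\zeta_{j-1})\qquad(1\le j\le h),\\E_{h+1}&=(\psi X_h,\ 0,\ 0,\ \zeta_h-\lambda^{n-1}).\end{aligned}$$

With $I_{-1}=I_{h+1}=\emptyset$, expanding gives $E_j=\sum_{t\in I_{j-1}\cup I_j}\lambda^tc_{j,t}$. Here $c_{j,t}$ is an integer linear function of $d_t$, except that $c_{h+1,n-1}$ has an extra $-1$ in its last coordinate. Its entries are bounded by $D=2\Lambda q$.

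For each parity of $j$, the intervals $I_{j-1}\cup I_j$ partition the positions. Index the sixteen lanes by a parity, a coordinate and a sign. A lane has cuts exactly at the first positions of the intervals of its parity. Its digit $\xi^+$ at position $t$ is the chosen coordinate of $c_{j,t}$ times the chosen sign, and its digit $\xi^-$ is $0$. By (2), $V_i(w,0)$ is the sum, over $j$ of that parity, of the positive part of that signed coordinate of $E_j$.

A nondeterministic finite automaton recognizes $L$. It guesses $d_t$, the interval boundaries and the last position. Within $I_j$ it stores only $\nu_j$, $\nu_{j+1}$, the parity of $j$, and whether the interval is first or last.

**Small lane values give a solution.** Let $\varepsilon=\lambda^n$ and suppose all $V_i(w,0)<\varepsilon$. Then $\|E_j\|_\infty<\varepsilon$ for every $j$.

The last residual gives $\zeta_h>\lambda^{n-1}-\varepsilon\ge5\varepsilon$. Going backward, $\zeta_{j-1}>2\Lambda\zeta_j-\varepsilon\ge\Lambda\zeta_j$. Hence $\zeta_0>5\Lambda^h\varepsilon$. Going forward,

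$$\|X_h-\zeta_0A_{\nu_h}\cdots A_{\nu_1}e\|_\infty\le\varepsilon(1+\Lambda+\dots+\Lambda^h)\le2\Lambda^h\varepsilon.$$

Since $|\psi X_h|<\varepsilon$, we get $\zeta_0|\psi A_{\nu_h}\cdots A_{\nu_1}e|\le5\Lambda^h\varepsilon<\zeta_0$. The integer $\psi A_{\nu_h}\cdots A_{\nu_1}e$ is therefore zero.

**A solution gives small lane values.** We first claim that, for $N\ge1$, every $\chi\in[-1,1]$ is within $q^{1-N}$ of a sum $\sum_{t<N}\lambda^td_t$ with integers $|d_t|\le q$.

Round $\chi$ toward zero to a multiple of $q^{1-N}$. For $t=N-1,\dots,1$, the current remainder lies in $q^{-t}\mathbb Z$. Since $p^t$ is invertible modulo $q$, subtracting $\lambda^td_t$ for a suitable $d_t\in\{0,\dots,q-1\}$ puts it in $q^{1-t}\mathbb Z$. The final remainder $d_0$ is an integer with $|d_0|\le1+q\lambda/(1-\lambda)\le q$. This proves the claim.

Given a solution, all residuals vanish at the values

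$$\zeta_j^*=(2\Lambda)^{h-j}\lambda^{n-1},\qquad X_j^*=\zeta_0^*A_{\nu_j}\cdots A_{\nu_1}e.$$

Write $(X_j^*,\zeta_j^*)=\lambda^nH_j$, where $H_j$ does not depend on $n$. It suffices to approximate these vectors coordinatewise within $\eta\lambda^n$, where $\eta=1/(4\Lambda(h+2))$. Indeed, each of the $h+2$ residuals then has norm at most $3\Lambda\eta\lambda^n$.

Let $N_j=|I_j|$ and $N_{>j}=\sum_{j'>j}N_{j'}$. The interval $I_j$ starts at $n-N_j-N_{>j}$. Applying the claim to the coordinates of $\lambda^{N_j+N_{>j}}H_j$ gives the required digits, provided that

$$\lambda^{N_j}\|H_j\|_\infty\le1\qquad\text{and}\qquad q\,p^{-N_j}\le\eta\lambda^{N_{>j}}.$$

Because $p\ge2$, both conditions hold if we choose $N_h,N_{h-1},\dots,N_0$ large enough, in that order. ∎

### B.2 Exact moments of a maximum

Write $\{x\}$ for the fractional part of $x$, and let $\mathbb G_N=\{0,1/N,\dots,(N-1)/N\}$.

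**Definition 3.** A finitely supported random variable $X$ is *$(N,d)$-flat* if it takes values in $N^{-1}\mathbb Z$ and

$$\mathbb E\big[X^j\,\mathbb 1\{\{X\}=u\}\big]=\mathbb E[X^j]/N\qquad\text{for all }u\in\mathbb G_N,\ 0\le j\le d.$$

Integer-valued variables are $(1,d)$-flat. Mixtures of $(N,d)$-flat laws are $(N,d)$-flat.

**Lemma 2.**

1. *A sum of $d+1$ independent uniform variables on $\mathbb G_q$ is $(q,d)$-flat.*
2. *If $X$ is $(q^a,d)$-flat and $X'$ is independent of $X$ and $(q^b,d)$-flat, then $X+\lambda^aX'$ is $(q^{a+b},d)$-flat.*

*Proof.* By Fourier inversion on $\mathbb G_N$, a variable in $N^{-1}\mathbb Z$ is $(N,d)$-flat exactly when $\varphi_X(t)=\mathbb Ee^{2\pi\mathrm itX}$ has a zero of order at least $d+1$ at every integer not divisible by $N$.

For the uniform law on $\mathbb G_q$, this function vanishes at every integer not divisible by $q$. This gives part 1.

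For part 2, the sum lies in $q^{-a-b}\mathbb Z$ and has transform $\varphi_X(t)\varphi_{X'}(\lambda^at)$. Let $t$ be an integer not divisible by $q^{a+b}$. If $q^a\nmid t$, the first factor has the required zero. Otherwise $\lambda^at=p^a(t/q^a)$ is an integer not divisible by $q^b$, and the second factor has it. ∎

**Lemma 3 (Maxima preserve flatness).** *Let $X,X'$ be independent and $(N,d+1)$-flat, with $|X-X'|\le K$ for an integer $K$. Let $y$ be independent of them and uniform on $\{-K,\dots,K\}$. Then $Y=\max\{X+y,X'\}$ is $(N,d)$-flat.*

*Moreover, for $j\le d$, $\mathbb E[Y^j]$ is a polynomial in $1/N$ and in the moments of $X$ and $X'$ of order at most $j+1$. Its coefficients are rational and computable from $j$ and $K$ alone.*

*Proof.* Let $\Delta=\{X'-X\}$, which is a function of $\{X\}$ and $\{X'\}$. We have $X+y\le X'$ exactly when $y\le X'-X-\Delta$. This bound is an integer in $[-K,K]$.

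Let $S_j$ be a rational polynomial of degree $j+1$ with $S_j(z)-S_j(z-1)=z^j$. For any function $g$ on $\mathbb G_N$, summing over $y$ gives

$$\begin{aligned}(2K+1)\,\mathbb E[Y^jg(\{Y\})\mid X,X']={}&g(\{X\})\big(S_j(X+K)-S_j(X'-\Delta)\big)\\&+g(\{X'\})\,(X'-X-\Delta+K+1)\,X'^j.\end{aligned}$$

For fixed fractional parts, the right side is a polynomial in $(X,X')$ of degree at most $j+1\le d+1$. By flatness and independence, its expectation is unchanged if we replace $(\{X\},\{X'\})$ by a uniform pair $(u,u')\in\mathbb G_N^2$ independent of $(X,X')$.

After this replacement, $\Delta$ becomes $\bar\Delta=\{u'-u\}$. It is uniform on $\mathbb G_N$, independent of $u$, and also independent of $u'$. Writing $\bar g$ for the mean of $g$, we obtain

$$\mathbb E[Y^jg(\{Y\})]=\frac{\bar g}{2K+1}\,\mathbb E\big[S_j(X+K)-S_j(X'-\bar\Delta)+(X'-X-\bar\Delta+K+1)X'^j\big],$$

where $X,X',\bar\Delta$ are independent. The right side depends on $g$ only through $\bar g$, which proves flatness. By the power-sum formulas, the moments of $\bar\Delta$ are rational polynomials in $1/N$. Taking $g=1$ finishes the proof. ∎

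### B.3 The expected best lane

Fix an integer $K\ge36$. Let $W$ be a sum of 18 independent uniform variables on $\mathbb G_q$. Let $U$ be independent of $W$ and uniform on $\{-K,\dots,K\}$. A *random letter* has 48 independent components:

$$\kappa_i\sim\mathrm{Bernoulli}(1/2),\qquad\xi_i^+\sim U+W,\qquad\xi_i^-\sim W.\tag{3}$$

All digits lie in $[-K,2K]$, and $\xi_i^-\ge0$. Also draw independent *offsets* $y_1,\dots,y_{16}$, with $y_i$ uniform on the integers of absolute value at most $6K(i-1)$.

**Lemma 4.** *Fix $o\in\{0,6K\}^{32}$ and let*

$$\Gamma_n(o)=\mathbb E\max_i\{y_i+V_i(w,o)\},$$

*where $w$ consists of $n$ independent random letters. For every rational $\alpha\in(0,1)$, the sum $\sum_{n\ge0}\alpha^n\Gamma_n(o)$ is a rational number computable from $\lambda,K,o,\alpha$.*

*Proof.* Call a sequence *recurrent* if its generating function is a rational function over $\mathbb Q$ that we can compute. Such sequences are effectively closed under linear combinations, termwise products, convolutions and changes to finitely many terms (Berstel and Reutenauer, 2011). The term $\Gamma_0(o)$ can be computed directly, so let $n\ge1$.

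**One block.** Fix a lane and drop its index. For $b\ge1$, put

$$Y_b(o)=\max_\pm\Big\{\sum_{t<b}\lambda^t\xi_t^\pm+\lambda^bo^\pm\Big\}.$$

Write $\xi_0^+=U_0+W_0$ as in (3). Then $Y_b(o)=\max\{X+U_0,X'\}$, where $X,X',U_0$ are independent. By Lemma 2, both $X$ and $X'$ are $(q^b,17)$-flat. Also

$$|X-X'|\le18+\frac{2K\lambda}{1-\lambda}+6K\lambda\le K.$$

Prepending a digit replaces a discounted sum $Z$ by $\xi+\lambda Z$. This acts on its vector of moments by a fixed rational linear map. Hence the moments of $X$ and $X'$ are recurrent in $b$, as is $q^{-b}$. By Lemma 3, $Y_b(o)$ is $(q^b,16)$-flat, and its moments up to order 16 are recurrent.

**One lane.** Let $V^{(n)}$ denote $V_i(w,o)$ for $|w|=n$. With probability $2^{1-n}$ there is no cut among positions $1,\dots,n-1$, and $V^{(n)}$ has the law of $Y_n(o)$. With probability $2^{-b}$ the first such cut is at $b$. In that case $V^{(n)}$ has the law of $Y_b(0)+\lambda^bV^{(n-b)}$, with independent terms.

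By induction and Lemma 2, $V^{(n)}$ is $(q^n,16)$-flat. For $j\le16$, its moments $\mu_j(n)$ satisfy

$$\mu_j(n)=2^{1-n}\,\mathbb E[Y_n(o)^j]+\sum_{a=0}^j\binom ja\sum_{b=1}^{n-1}2^{-b}\lambda^{ab}\,\mathbb E[Y_b(0)^{j-a}]\,\mu_a(n-b).$$

Pass to generating functions in $z$ and move the term $a=j$ to the left. The generating function of $\mu_j$ is then multiplied by $1-\sum_{b\ge1}(\lambda^jz/2)^b$, which is a nonzero rational function. Induction on $j$ shows that each $\mu_j$ is recurrent.

**All lanes.** Write $V_i=V_i(w,o)$. These variables are independent, and $|V_i|\le2K/(1-\lambda)+6K\lambda\le3K$. Since $y_1=0$, the desired maximum is $G_{16}$, where

$$G_1=V_1,\qquad G_i=\max\{V_i+y_i,\ G_{i-1}\}.$$

For $i\ge2$ we have $|G_{i-1}|\le3K+6K(i-2)$, so $|V_i-G_{i-1}|\le6K(i-1)$. Lemma 3 therefore applies at each stage. It shows that $G_i$ is $(q^n,17-i)$-flat and that its moments up to order $17-i$ are recurrent in $n$.

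In particular, $\Gamma_n(o)=\mathbb E[G_{16}]$ is recurrent. It is also bounded, so its generating function, in lowest terms, has no pole at $\alpha$. Evaluating it there proves the lemma. ∎

## C PROOF OF THEOREM 2

**Input instance.** Take $D$ and $L$ from Lemma 1. Set $K=\max\{D,36\}$ and $B=490K$, so that $3B\lambda\le K$. Let $\Sigma$ be the support of the random letter (3). Then $L\subseteq\Sigma^*$. Compute a complete deterministic automaton for $L$ over $\Sigma$, with state set $\mathcal Z$, initial state $z_0$ and transition function $\delta$.

### Step 1: MDP construction

We describe a network that is traversed in rounds. There is no discounting within a round, and a discount $\lambda$ between rounds. At a *coin*, nature selects an outcome node. At any other node, the agent selects an outgoing arc.

**Nodes.** A round starts at a register $(i,\pm)$, at a *monitor node* $z\in\mathcal Z$, or at an absorbing sink $\bot$ with zero reward. Each round uses the following independent coins.

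- There are 48 *data coins*, numbered $j=1,\dots,48$, one for each component of (3). Their outcomes in round $t$ form a letter $\sigma_t$.
- There is a *gate* for each $(z,\sigma)\in\mathcal Z\times\Sigma$, and one *stop coin*. Each is open or closed with probability $1/2$.

**Arcs and rewards.**

| From | To | Reward |
|---|---|---|
| register $(i,\pm)$ | its own digit coin, or the cut coin of lane $i$ | $0$ |
| register $(i,\pm)$ | any other data coin | $-6K$ |
| register $(i,\pm)$ | stop coin | $B$ |
| outcome $1$ of the cut coin of lane $i$ | either digit coin of lane $i$ | $0$ |
| outcome $\xi$ of digit coin $(i,\pm)$ | register $(i,\pm)$, next round | $\xi$ |
| outcome $\omega$ of data coin $j$ | any gate $(z,\sigma)$ with $\sigma(j)\ne\omega$ | $10Kj$ |
| monitor node $z$ | any gate $(z,\sigma)$, or $\bot$ | $0$ |
| accepting monitor node | stop coin | $B+1$ |
| open outcome of gate $(z,\sigma)$ | monitor node $\delta(z,\sigma)$, next round | $0$ |
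| open outcome of the stop coin | $\bot$ | $0$ |
| any closed outcome | $\bot$ | $-2B$ |

**Initial state.** A preliminary round precedes round $0$. The state $s_0$ is a coin that draws the offsets $y=(y_i)$ of Section B.3. Its outcome node has an arc of reward $\lambda y_i$ to each register $(i,\pm)$. If $y=0$, it also has an arc of reward $0$ to $z_0$.

**From the network to an MDP.** Assign levels as follows. Starting nodes and $s_0$ have level 0, cut coins level 1, digit coins level 3, and gates and the stop coin level 5. Outcome nodes lie one level above their coins. The next round starts at level $m$.

Subdivide arcs so that each step advances one level. Pay the reward of an arc on its first step, multiplied by $\gamma^{-a}$ if it leaves level $a$. Discounting by $\gamma$ per step now reproduces the network. Each coin is a single state-action pair that can be visited at only one time in each round. The table model therefore gives the required independence.

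To obtain a common action set, let $R'$ bound the absolute rewards. Pad each state with actions leading to $\bot$ with reward $-3R'/(1-\gamma)$. These are never optimal in hindsight. A final positive affine change of rewards, with the matching change of $\theta$, puts all rewards in $[0,1]$. We work with the rewards before this change.

### Step 2: Dynamic programming in hindsight

Let $x_t$ be the vector of hindsight values of the registers at the start of round $t$. Let $M_t(z)$ be the hindsight value of monitor node $z$.

**The monitor.** A monitor path through a closed coin has negative return, while moving to $\bot$ gives $0$. Hence

$$M_t(z)=(B+1)\lambda^n,\tag{4}$$

where $n$ is the least integer with the following property: some word of length $n$ is accepted from $z$, the gates along its run are open in rounds $t,\dots,t+n-1$, and the stop coin is open in round $t+n$. If there is no such $n$, then $M_t(z)=0$.

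**The registers.** A path from a register collects at most $2K/(1-\lambda)\le3K$ in digits, at most $B$ when it leaves the lanes, and at most $B+1$ afterward. Staying in one register yields at least $-2K$, and at least $0$ for a register $(i,-)$. Thus

$$\lambda\|x_t\|_\infty\le K,\qquad0\le\lambda M_t(z)\le K,\qquad x_t(i,-)\ge0.\tag{5}$$

Call round $t$ *quiet* if the stop coin is closed and every open gate $(z,\sigma)$ has $\sigma=\sigma_t$.

**Lemma 5 (Round recursion).**

1. *If round $t$ is quiet, then $x_t=T_{\sigma_t}x_{t+1}$.*
2. *If the stop coin is open, then $x_t=B\mathbf 1$.*
3. *In the remaining case, the coins of round $t$ determine an index $j$, a nonempty set $\mathcal Z'\subseteq\mathcal Z$ and a vector $o\in\{0,6K\}^{32}$ such that*
$$x_t=\Big(10Kj-6K+\lambda\max_{z\in\mathcal Z'}M_{t+1}(z)\Big)\mathbf 1+o.$$

*In cases 2 and 3, $x_t\ge4K\mathbf 1$.*

*Proof.* Consider the routes from a register through round $t$, each followed by optimal play. By (5), their values are as follows.

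- A route ending with a digit arc has value in $[-2K,3K]$ if it avoids the penalty $-6K$. Such a route always exists. With the penalty, the value is at most $-3K$.
- A route through a closed coin has value at most $-B$.
- A route from data coin $j$ through an open gate has value in $[10Kj-6K,\ 10Kj+K]$.
- The route through an open stop coin has value $B=490K$.

In a quiet round the last two types do not exist. The best route is then an unpenalized route of the first type, and these routes define $T_{\sigma_t}$. This proves case 1. An open stop coin beats all other routes, which proves case 2.

Otherwise, let $j$ be the largest index at which the letter of some open gate differs from $\sigma_t$. Let $\mathcal Z'$ be the set of successors of the open gates whose letters differ from $\sigma_t$ at $j$. Every register can reach coin $j$. The value intervals above are disjoint for different indices and lie above $3K$. So every register goes to coin $j$ and takes the best of these gates. Set its entry of $o$ to $6K$ if it can reach coin $j$ without penalty, and to $0$ otherwise. ∎

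### Step 3: Choosing the threshold

Let $G=\max_{i,\pm}\{y_i+x_0(i,\pm)\}$, and set $\theta=\lambda\,\mathbb E[G]$. The preliminary round gives

$$v_\infty=\theta+\lambda\,\mathbb E\big[\mathbb 1\{y=0\}\,\max\{M_0(z_0)-G,\ 0\}\big].\tag{6}$$

**Lemma 6.** *The number $\theta$ is rational and computable from the PCP instance.*

*Proof.* Given its letter, a round is quiet with probability

$$\alpha=2^{-1-|\mathcal Z|(|\Sigma|-1)}.$$

This does not depend on the letter. Let $\tau$ be the first round that is not quiet, so that $\mathbb P(\tau=n)=(1-\alpha)\alpha^n$.

Conditionally on $\tau=n$, the letters $\sigma_0,\dots,\sigma_{n-1}$ are still independent with law (3). They are independent of $y$ and of the coins from round $n$ onward. The conditional law of those later coins does not depend on $n$.

By Lemma 5, $x_\tau=C\mathbf 1+o$, where $(C,o)=(B,0)$ if the stop coin is open. Applying case 1 to the earlier rounds gives

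$$G=\lambda^\tau C+\max_i\{y_i+V_i(\sigma_0\cdots\sigma_{\tau-1},o)\}.$$

Therefore

$$\mathbb E[G]=\frac{1-\alpha}{1-\alpha\lambda}\,\mathbb E[C]+(1-\alpha)\sum_{o'}\mathbb P(o=o')\sum_{n\ge0}\alpha^n\Gamma_n(o').$$

The probabilities $\mathbb P(o=o')$ are found by enumerating the coins of one round. By Lemma 4, the second term is a computable rational.

The same enumeration reduces $\mathbb E[C]$ to the numbers $\mathbb E\max_{z\in\mathcal Z'}M_t(z)$ for $\mathcal Z'\subseteq\mathcal Z$, which do not depend on $t$. Here an empty maximum is $0$. The maximum equals $B+1$ if the stop coin is open and $\mathcal Z'$ contains an accepting state. Otherwise it equals $\lambda\max_{z\in\mathcal Z''}M_{t+1}(z)$, where $\mathcal Z''$ is the set reached from $\mathcal Z'$ through open gates. Taking expectations gives a finite rational linear system, whose solution is unique because $\lambda<1$. ∎

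### Step 4: Soundness

Assume that the PCP instance has no solution. We show that $M_0(z_0)\le G$ whenever $y=0$.

By (5), $G\ge0$, so suppose $M_0(z_0)>0$. By (4), $M_0(z_0)=(B+1)\lambda^n$, witnessed by a word $w=w_0\cdots w_{n-1}\in L$. The stop coin is open in round $n$, so $\tau\le n$. In each round $t<\tau$, a gate with letter $w_t$ is open and the round is quiet. Hence $w_t=\sigma_t$ for $t<\tau$.

Let $x_t^*=T_{w_t}\cdots T_{w_{n-1}}(B\mathbf 1)$. If $\tau=n$, then $x_\tau=x_\tau^*$. If $\tau<n$, every entry of $x_\tau^*$ is at most $3K+\lambda B\le4K$, so $x_\tau\ge x_\tau^*$ by Lemma 5. In both cases, monotonicity gives $x_0\ge x_0^*$. By Lemma 1,

$$G\ge\max_iV_i(w,0)+\lambda^nB\ge\lambda^n(B+1)=M_0(z_0).$$

Equation (6) now yields $v_\infty=\theta$.

It remains to show that $v_\ell<v_\infty$ for every $\ell\ge1$; the case $\ell=0$ then follows from (1). Let $\mathcal E$ be the event that $y=0$ and that, in rounds $0,\dots,\ell-1$, all digits are zero and all gates and stop coins are closed. For $i\in\{1,2\}$, let $\mathcal E_i$ be the event that:

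- in round $\ell$, all gates and the stop coin are closed, $\xi_i^+=1$, and all other digits are zero;
- in round $\ell+1$, the stop coin is open.

All three events have positive probability. On $\mathcal E\cap\mathcal E_i$, the better register of lane $i$ is worth $\lambda^\ell+\lambda^{\ell+1}B$. Every other lane is worth $\lambda^{\ell+1}B$, and the monitor is worth $0$. So a hindsight-optimal path must choose lane $i$ at time $1$.

Round $\ell$ begins at time $m(\ell+1)>\ell$. With look-ahead $\ell$, the choice at time $1$ and the event $\mathcal E$ are therefore jointly independent of each $\mathcal E_i$. For at least one $i\in\{1,2\}$, the policy has positive probability, given $\mathcal E$, of not choosing lane $i$. It then falls strictly short of the hindsight value with positive probability. Applying this to a policy that attains $v_\ell$ gives $v_\ell<\theta$.

### Step 5: Completeness

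Assume that the instance has a solution. By Lemma 1, some $w\in L$ of length $n$ satisfies $\max_iV_i(w,0)<\lambda^n$. With positive probability, all of the following hold:

- $y=0$ and $\sigma_0\cdots\sigma_{n-1}=w$;
- in rounds $0,\dots,n-1$, exactly the gates along the run on $w$ are open;
- the stop coin first opens in round $n$.

On this event $\tau=n$. Lemma 5 and (4) give

$$G=\max_iV_i(w,0)+\lambda^nB<\lambda^n(B+1)=M_0(z_0).$$

By (6), $v_\infty>\theta$. By (1), $v_\ell>\theta$ for all large $\ell$.

The MDP and the threshold are computable from the instance, so PCP many-one reduces to $*$-DVDP. Since the positive instances of $*$-DVDP are recursively enumerable, it is many-one equivalent to the halting problem. The same instances show that "$v_\infty>\theta$?" and "$v_\infty=\theta$?" are undecidable. ∎
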